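# THE LIMITS OF TERMINAL CERTIFICATION FOR TRANSITIVE PERMUTATION PRIMITIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Terminal predictions can certify that projecting a learned stochastic executor yields the true transition table. We ask how confident these predictions must be, and how many are needed. The known reference has $A$ permutation primitives generating a transitive group $G$ on $R$ labeled states. The learner has one stochastic kernel per primitive on the same states. A test runs a word of any length from a trusted starting state.

The confidence threshold is exactly $1/b$, where $b$ is the smallest block size of $G$ greater than one. For primitive groups this is chance level. At every level above the threshold, the minimum number of tests lies between $\kappa A$ and $\kappa A+O(R\log R)$. Here $\kappa$ is the largest number of orbits of a nontrivial abelian permutation group normalized by $G$, or zero if there is none. Thus $8R$ tests certify any number of primitives generating $S_R$ for $R\ge5$, whereas a block of size two forces at least $AR/2$ tests. These small suites may use very long words. Level $1/b+\delta$ is also attained by a suite whose size and word lengths are polynomial in $A$, $R$, and $1/\delta$.

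## 1 INTRODUCTION

A program adds one to a register, doubles it, and reports the result modulo five. A learned executor assigns probability $0.21$ to the right answer, barely more than a guess. Yet for a five-state stochastic executor of the ten arithmetic tokens of PatchWorld, this much confidence on 37 well-chosen programs proves that every row has the correct argmax. No nine programs can prove it, even if all are answered with certainty.

Anonymous (2026) introduced PatchWorld and gave two certificates for learned executors. The first tests two permutation families in both composition orders. When a common centralizer is trivial, terminal probabilities above one half force correct projection (their Theorem 8). The second queries all $AR$ transition rows, which is optimal for single-row queries (their Theorem 11 and Corollary 12). Both fix the tests in advance to have length at most two. We determine what becomes possible when the words may be chosen freely.

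For transitive permutation primitives, **confidence and test count** are governed by different invariants. A learner that forgets its position inside a block of size $b$ keeps confidence $1/b$ forever. A learner that perturbs each primitive within an abelian group normalized by the reference turns every test into a linear constraint. These constructions give two lower bounds. Our main result is that a single suite meets both, at any level above $1/b$ and with only $O(R\log R)$ surplus tests, regardless of the alphabet size.

The upper bound has an algebraic part and a stochastic part. One word, run from every state, confines the error of a permutation candidate to a solvable group. About $\kappa A$ further words remove all solvable errors together. A monotonicity argument then shows that confidence above $1/b$ forces a stochastic learner close to a permutation candidate.

## 2 The Certified Object: Terminal Tests and Group Invariants

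Let $X$ be a labeled set of $R\ge2$ states and $\mathcal A$ an alphabet of size $A$. The reference assigns $\tau_a\in\mathrm{Sym}(X)$ to each letter. Permutations act on the right, and $\tau_w=\tau_{a_1}\cdots\tau_{a_n}$ for $w=a_1\cdots a_n$. Throughout, $G=\langle\tau_a:a\in\mathcal A\rangle$ is transitive.

A *candidate* assigns a row-stochastic $R\times R$ matrix $P_a$ to each letter, with $P_w=P_{a_1}\cdots P_{a_n}$. A *permutation candidate* is the special case given by permutations $U_a$. A *test* is a pair $(x,w)$ of a state and a nonempty word. The candidate *passes at level* $\theta$ if

$$P_w[x,x\tau_w]\ge\theta. \tag{1}$$

A set of tests, or *suite*, *certifies at level* $\theta$ if every candidate passing all of them has $x\tau_a$ as the unique maximizer of $P_a[x,\cdot]$, for all $x,a$. Row-wise projection then executes every word exactly. Let $T_\theta$ be the least size of a certifying suite.

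Three parameters describe the answer.

- $b$ is the least class size greater than one among $G$-invariant partitions of $X$. The classes are called *blocks*, and $G$ is *primitive* when $b=R$.
- $\kappa$ is the largest number of orbits of a nontrivial abelian subgroup $V\le\mathrm{Sym}(X)$ normalized by $G$, with $\kappa=0$ if there is none. The group $V$ need not lie in $G$. Its orbits are blocks, so $\kappa\le R/b$.
- $d$ is the least number of elements generating a subgroup $G_0\le G$ with the same orbits on $X^4$ as $G$. It is at most the size of any generating set of $G$, and at most $1+30\ln R$ by lemma 7.

**Theorem 1 (Confidence and size of terminal certificates).** *No suite, finite or infinite, certifies at a level $\theta\le1/b$. For every $1/b<\theta\le1$,*

$$\max\Big\{\kappa A,\ \frac{R-1}{2}\Big\}\ \le\ T_\theta\ \le\ \kappa A+(d+6)R. \tag{2}$$

*In particular, for fixed $G$ and such $\theta$, the number of tests stays bounded over all alphabets generating $G$ iff $G$ normalizes no nontrivial abelian subgroup of $\mathrm{Sym}(X)$.*

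For abelian $V\le\mathrm{Sym}(X)$, write $\widehat V$ for the direct product of the groups that $V$ induces on its orbits. Each factor is transitive and abelian, hence regular. The group $\widehat V$ is abelian, has the same orbits as $V$, and is normalized by every permutation that normalizes $V$.

## 3 What terminal tests cannot exclude

**Proposition 2 (Block-blind execution).** *No suite certifies at level $1/b$. For every $\theta<1/b$, some candidate passes every test at level $\theta$ although every projected row is wrong.*

*Proof.* Fix an invariant partition into blocks of size $b$. Let $P_a[x,\cdot]$ be uniform on the block of $x\tau_a$. Every test has confidence $1/b$, and every row has a tied maximum.

Now scale each row by $1-\varepsilon$ and add mass $\varepsilon>0$ to a member of that block other than $x\tau_a$. Every argmax is wrong. Execution still stays in the correct block, and its last step gives each member probability at least $(1-\varepsilon)/b$. Choose $\varepsilon$ small enough that this is at least $\theta$. □

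For the two-order suite of Anonymous (2026), one half is optimal for every family. Indeed, split one row of one primitive evenly between its true successor and another state. Each test uses that primitive at most once, so all pass at level one half. Any improvement therefore needs different words.

**Proposition 3 (Abelian perturbations).** *If a suite has fewer than $\max\{\kappa A,(R-1)/2\}$ tests, some permutation candidate $U\ne\tau$ passes it at level one.*

*Proof.* Let the suite have $m$ tests, and first suppose $m<\kappa A$. Choose $V$ attaining $\kappa$. Its orbits have a common size $t\ge2$, so $|\widehat V|=t^\kappa$. For $f\in\widehat V^{\mathcal A}$ set $U_a=f_a\tau_a$. Then $U_w=\varphi_w(f)\tau_w$, where

$$\varphi_w(f)=\prod_{i=1}^n\tau_{a_1\cdots a_{i-1}}\,f_{a_i}\,\tau_{a_1\cdots a_{i-1}}^{-1}.$$

Because $\widehat V$ is abelian and normalized by $G$, the map $\varphi_w:\widehat V^{\mathcal A}\to\widehat V$ is a homomorphism. The test $(x,w)$ is passed iff $\varphi_w(f)$ fixes $x$. These $f$ form a subgroup of index at most $t$. Those passing the whole suite form a subgroup of index at most $t^m<t^{\kappa A}$, which contains some $f\ne1$.

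Next suppose $m<(R-1)/2$. For $R=2$ the suite is empty. For $R\ge3$, two states occur neither as starts nor as targets. Let $\sigma$ exchange them. Then $U_a=\sigma\tau_a\sigma$ passes every test. If $U=\tau$, the two states would form a $G$-invariant set, contradicting transitivity. □

The bound also applies to adaptive deterministic auditors: apply the proposition to the tests they make on the correct table.

## 4 What makes a small suite sufficient

### 4.1 Certifying permutation candidates

Fix $G_0$ as in the definition of $d$, and nonempty words $h_1,\ldots,h_d$ whose true actions generate it.

**Theorem 4 (Permutation certificate).** *There is a suite of at most $\kappa A+(d+4)R$ tests, including $(x,h_j)$ for all $x,j$, that no permutation candidate other than $\tau$ passes at a positive level.*

**Why only abelian errors are expensive.** The words acting trivially in the reference act in the candidate as a group $M$. One word, tested from all states, forces $M$ to be solvable. If $M\ne1$, its last nontrivial derived subgroup is abelian and normalized by $G_0$. This implies that $M$ has at most $\kappa$ orbits. The stabilizer of an orbit then has at most $\kappa A$ generators, which limits how many errors must be excluded at each step of a chief series. The same tests can be reused at every step. Appendix A.2 gives the proof.

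### 4.2 Confidence above the block threshold

**Theorem 5 (Low confidence forces concentrated rows).** *Let $\theta=1/b+\delta\le1$ with $\delta>0$. There are suites of each of the following forms such that passing at level $\theta$ implies $P_a[x,x\tau_a]\ge3/4$ for all $x,a$:*

*(a) $O(AR^{22}/\delta^2)$ tests, each of length $O(R^{19}/\delta^2)$;*

*(b) the tests $(x,a)$ and $(x,z)$ for all $x,a$, where $z$ is one word depending only on $\tau$ and $\delta$.*

We have not optimized the exponents.

**Why errors accumulate.** Suppose a row sends appreciable mass to a wrong successor. Steering by the reference moves this error along every pair in one $G$-orbit. These pairs connect blocks of size at least $b$. Under repetition, the states within such a block come to carry nearly the same information about the start, so some confidence falls to about $1/b$. Appendix A.3 gives the proof.

*Proof of theorem 1.* Propositions 2 and 3 give the negative statements. For the upper bound, take the suite of theorem 4, and let $\Lambda$ be its greatest word length. List the alphabet as $a_1,\ldots,a_A$. Put $h_0=(a_1\cdots a_A)^n$, with $n$ large enough that

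$$\zeta:=1-2^{-2R/n}<\frac1{3R\Lambda}.$$

Treat $h_0,\ldots,h_d$ as the letters of a new system. Its group lies between $G_0$ and $G$, so it has the same orbits on pairs and the same $b$. Add the suite of theorem 5(b) for this system. Only the $2R$ tests $(x,h_0)$ and $(x,z)$ are new, which gives the size in eq. (2).

Let $P$ pass at level $\theta$. After permuting its columns, $P_{h_0}$ has diagonal entries at least $3/4$. By Gershgorin's theorem the permuted matrix has all eigenvalues of modulus at least $1/2$, so $|\det P_{h_0}|\ge2^{-R}$. Stochastic matrices have determinant of modulus at most one. Hence

$$|\det P_a|^2\ge2^{-2R/n}=1-\zeta\qquad\text{for every }a.$$

Hadamard's inequality bounds $|\det P_a|$ by the product of its Euclidean row norms, each at most one. Every row $p$ therefore satisfies $\max_y p_y\ge\|p\|_2^2\ge1-\zeta$. Let $xU_a$ be the unique maximizer in row $x$.

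If two rows had the same maximizer, their difference would have norm at most $2\zeta$. Subtracting one from the other would give $|\det P_a|\le2\zeta<1-\zeta$, a contradiction. Thus each $U_a$ is a permutation.

For a test $(x,w)$ from theorem 4, we have $P_w[x,xU_w]\ge1-\Lambda\zeta>1-1/R$. The true target has probability at least $\theta>1/R$, so it equals $xU_w$. Theorem 4 gives $U=\tau$. □

### 4.3 Word lengths independent of the alphabet

**Corollary 6 (Bounded-length certificates).** *Fix $G$, $\theta\in(1/b,1]$, and $\varepsilon>0$. There is a constant $C$ such that every alphabet generating $G$ has a suite certifying at level $\theta$ with at most $(\kappa+\varepsilon)A+C$ tests, each of length at most $C$.*

*Proof.* Some set of at most $\log_2R!$ letters generates $G$. Split the alphabet into $\lceil A/A_0\rceil$ batches of size at most $A_0$, and adjoin those letters to each batch. Theorem 1 certifies each batch with at most $\kappa(A_0+\log_2R!)+(d+6)R$ tests. Choose $A_0$ so that this is at most $(\kappa+\varepsilon)A_0$. Up to renaming letters, only finitely many batches are possible, so the word lengths are bounded. □

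## 5 Consequences for concrete executors

Table 1: **Thresholds and test counts.** The bounds on $T_\theta$ hold at every level above the threshold. A row audit uses $AR$ queries in each case.

| Reference group | Threshold | $\kappa$ | Lower bound | Upper bound |
|---|---|---|---|---|
| $S_R$ or $A_R$, $R\ge5$ | $1/R$ | $0$ | $(R-1)/2$ | $8R$ |
| Any primitive group | $1/R$ | $0$ or $1$ | $\kappa A$ | $\kappa A+O(R\log R)$ |
| $\mathrm{PSL}_2(7)$ on 8 points | $1/8$ | $1$ | $A$ | $A+64$ |
| Regular $\mathbb Z_R$, least prime divisor $p$ | $1/p$ | $R/p$ | $AR/p$ | $AR/p+7R$ |
| Any group with $b=2$ | $1/2$ | $R/2$ | $AR/2$ | $AR/2+O(R\log R)$ |

For the first row, an abelian group normalized by $A_R$ meets $A_R$ trivially and so has order at most two. If nontrivial, it would give blocks of size two, which is impossible. In the last two rows, $\kappa\le R/b$ is attained by the subgroup of order $p$ and by the involution that swaps the two states of every block.

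**The obstruction can lie outside the reference group.** The group $\mathrm{PSL}_2(7)$ is nonabelian simple and 2-transitive on eight points, as is $A_8$. However, it is a subgroup of $\mathrm{AGL}_3(2)$, the automorphism group of the extended binary quadratic-residue code of length eight (MacWilliams & Sloane, 1977). It therefore normalizes the translations of $\mathbb F_2^3$. A million primitives generating $\mathrm{PSL}_2(7)$ need a million tests, while a million generating $A_8$ need at most 64.

**PatchWorld.** The ten arithmetic tokens, each with its own kernel, generate $\mathrm{AGL}_1(5)$. Thus $b=5$, $\kappa=1$, and $d\le2$. With trusted resets, the count at the end of Appendix A.2 gives

$$10\le T_\theta\le37\qquad\text{for every }\tfrac15<\theta\le1.$$

The two-order certificate uses 250 tests above level one half, and the row audit uses 50 queries.

For $K$ keys treated as one unstructured table, there are $10K$ letters, and the translations of one key have $5^{K-1}$ orbits. At least $10K\cdot5^{K-1}$ tests are then necessary. The exponential benefit of known product structure, proved for row queries by Anonymous (2026), therefore holds against terminal tests of every length.

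## 6 RELATED WORK

**Terminal certificates and conformance.** The closest work is Anonymous (2026), from which we take the executor model and the idea of certifying projection by terminal confidence. Their two-order result does not need transitivity. Ours needs neither two families nor a trivial centralizer. The quantity $T_\theta$ is a stochastic analogue of teaching-set size (Goldman & Kearns, 1995). Classical conformance testing observes outputs along a run and allows unlabeled implementation states (Chow, 1978; Vaandrager & Melse, 2025).

**Partial state tracking and stochastic products.** Zhang & Li (2026) observe networks that track subgroup cosets, with accuracy near the reciprocal of the coset size. Proposition 2 uses the same mechanism. Theorem 5 shows that it gives the exact certification threshold in our model. The potential in Appendix A.3 is a form of the quadratic comparison function used by Touri & Nedić (2014), who relate consensus to connected components of persistent flow. We use the reference action to force such flow, with tests chosen before the kernels are known.

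**Words in finite groups.** Maurer & Rhodes (1965) and Barrington (1989) use nonsolvability to combine many conditions in one word. Lubotzky (2014) constructs words by working in a product over many evaluations. Adjusting generators within normal subgroups goes back to Gaschütz (1955); Lucchini & Thakkar (2023) carry this out along a chief series. Lemma 9 adapts that method to several overgroups at once. The orbit-merging argument in lemma 7 is a standard device of randomized permutation-group algorithms (Babai et al., 1995). Our contribution is to identify $\kappa$ as the exact asymptotic cost per primitive and to attain it at the optimal confidence threshold.

## 7 Limitations and Conclusion

The reference must be a known transitive permutation system. The learner must use the same $R$ labeled states, starts must be trusted, and terminal probabilities must be available. The suites of theorem 1 are existence results, and we prove no polynomial bound on their word lengths. They save observations rather than execution steps: the true paths of any certifying suite must still traverse all $AR$ rows. We leave open whether the additive $O(R\log R)$ can always be reduced to $O(R)$.

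Within this model, blocks determine how little confidence can certify projection, and normalized abelian groups determine how many tests each additional primitive costs.

## A COMPLETE PROOFS

### A.1 A SMALL ANCHORING SUBGROUP

**Lemma 7 (Orbits on quadruples).** *We have $d\le1+30\ln R$. Every nontrivial abelian $V\le\mathrm{Sym}(X)$ normalized by $G_0$ has at most $\kappa$ orbits.*

*Proof.* Suppose a subgroup of $G$ has $\nu$ orbits on $X^4$ that are not whole $G$-orbits. At least $\nu/2$ of them fill at most half of their $G$-orbit. A uniform $g\in G$ moves a chosen point of such an orbit outside that orbit with probability at least $1/2$. Hence some $g$ does so for at least $\nu/4$ orbits. Adjoining $g$ merges each of them with another orbit, which reduces $\nu$ by at least $\nu/8$. Start from the trivial subgroup, where $\nu\le R^4$. Since $4/\ln(8/7)<30$, we reach $\nu=0$ within $1+30\ln R$ steps.

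For the second claim, define

$$\rho=\{(x,xv,y,yv):v\in V,\ x\text{ and }y\text{ in the same }V\text{-orbit}\}.$$

This subset of $X^4$ is $G_0$-invariant, hence $G$-invariant. We claim that

$$\widehat V=\{\sigma\in\mathrm{Sym}(X):(x,x\sigma,y,y\sigma)\in\rho\text{ whenever }(x,x,y,y)\in\rho\}.$$

The inclusion from left to right follows from the definitions. Conversely, take $\sigma$ on the right and fix $x$. For each $y$ in the orbit of $x$, some $v\in V$ agrees with $\sigma$ at both $x$ and $y$. By regularity, its action on that orbit is determined by $x\sigma$. So $\sigma$ agrees with one element of $V$ on the whole orbit, and $\sigma\in\widehat V$.

The description depends only on $\rho$, so $G$ normalizes $\widehat V$. The groups $V$ and $\widehat V$ have the same orbits. □

### A.2 CERTIFYING PERMUTATION CANDIDATES

We use two standard bounds. A subgroup of index $r$ in an $A$-generated group is generated by at most $rA$ elements (Schreier's lemma). Every subgroup of $\mathrm{Sym}(X)$ is generated by at most $R-1$ elements (Jerrum, 1986).

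Take one copy of $\mathrm{Sym}(X)$ for each permutation candidate $U$, including $\tau$. Let $\Gamma$ be the subgroup of their direct product generated by the $A$ tuples $(U_a)_U$. Every permutation candidate defines a homomorphism $\gamma\mapsto U_\gamma$ on $\Gamma$. Since $\Gamma$ is finite, every element is represented by a nonempty word. We fix representatives and use elements of $\Gamma$ in tests.

Fix $x_0\in X$ and set

$$N=\ker\tau,\qquad H=\{\gamma\in\Gamma:x_0\tau_\gamma=x_0\}.$$

Then $N\le H$ and $[\Gamma:H]=R$. Let $N^\infty$ be the term at which the derived series of $N$ stabilizes. It is perfect and normal in $\Gamma$, and $N/N^\infty$ is solvable.

**Lemma 8 (One normal generator; folklore).** *Some $\omega\in N^\infty$ has normal closure $N^\infty$.*

*Proof.* If $N^\infty=1$, take $\omega=1$. Otherwise, the quotient of $N^\infty$ by the intersection of its maximal normal subgroups is a direct product of simple groups. They are nonabelian because $N^\infty$ is perfect. The maximal normal subgroups of this product are the kernels of its coordinate projections. Choose $\omega$ nontrivial in every coordinate. It then lies in no maximal normal subgroup of $N^\infty$. □

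Call a pair of subgroups $(L,J)$ *admissible* if

$$H\le L\le\Gamma,\qquad[\Gamma:L]\le\kappa,\qquad J\text{ is maximal in }L,\qquad N^\infty\le J,\qquad N\not\le J.$$

**Lemma 9 (Simultaneous avoidance).** *Let $m=\kappa A+2R$. There are $v_1,\ldots,v_m\in N$ such that, for every admissible $(L,J)$, some $v_j$ lies outside $J$.*

*Proof.* Choose $N=N_0>N_1>\cdots>N_e=N^\infty$ as part of a chief series of $\Gamma$. These factors are abelian because $N/N^\infty$ is solvable. Each has order at most $R!$. Indeed, intersecting the kernels of the candidates one at a time gives a normal series of $\Gamma$ whose factors embed in $\mathrm{Sym}(X)$, and the Jordan–Hölder theorem for chief series applies.

The *level* of an admissible pair is the unique $i$ with $N_{i+1}\le J$ and $N_i\not\le J$. Start with all $v_j=1$ and process the levels in increasing order. At level $i$, replace each $v_j$ by $v_ju_j$, where the $u_j$ are independent and uniform in $N_i$. Every $J$ of smaller level contains $N_i$, so membership in it is unchanged. It suffices to show that, with positive probability, no $J$ of level $i$ contains all the new elements.

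Fix $L$, and refine $N_i/N_{i+1}$ into chief factors of $L$. There are at most $\log_2R!\le2^R$ of them. For each $(L,J)$ of level $i$, one such factor $Y/Y'$ satisfies $Y'\le J$ and $Y\not\le J$. Maximality gives $JY=L$. The subgroup $J\cap Y$ is normalized by $J$, and also by $Y$ because $Y/Y'$ is abelian. It is therefore normal in $L$, which forces $J\cap Y=Y'$. Thus $J/Y'$ is a complement to $Y/Y'$ in $L/Y'$, and

$$[L:J]=q:=|Y/Y'|\ge2.$$

Choose $\kappa A$ generators of $L$. A complement contains exactly one of the $q$ lifts to $L/Y'$ of each generator's image in $L/Y$, and these lifts generate it. Hence at most $q^{\kappa A}$ subgroups $J$ belong to this factor.

Since $JN_i=L$, the group $N_i$ acts transitively on the $q$ right cosets of $J$ in $L$. As $v_j\in N\le L$, the coset $Jv_ju_j$ is uniform among them. A given $J$ therefore contains all the new elements with probability $q^{-m}$. Each factor contributes at most $q^{\kappa A-m}\le2^{-2R}$ to a union bound.

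Finally, each $L$ is a union of cosets of $H$ that includes $H$, so there are at most $2^{R-1}$ choices of $L$. The total failure probability is at most $2^{R-1}\cdot2^R\cdot2^{-2R}=1/2$. Fix a successful choice and proceed to the next level. □

*Proof of theorem 4.* Use four families of tests:

1. $(x,h_j)$ for all $x\in X$ and $1\le j\le d$;
2. $(x_0,\gamma)$ for at most $R$ elements $\gamma\in H$ whose images generate $H/N\le\mathrm{Sym}(X)$;
3. $(x,\omega)$ for all $x\in X$, with $\omega$ from lemma 8;
4. $(x_0,v_j)$ for the $\kappa A+2R$ elements from lemma 9.

Their total size is at most $\kappa A+(d+4)R$.

Suppose $U$ passes. Let $H_U$ be the stabilizer of $x_0$ in $\Gamma$ under $U$, and put $L=H_UN$ and $M=U(N)$. By the first family, $U$ and $\tau$ agree on $\Gamma_0=\langle h_1,\ldots,h_d\rangle$. Hence $U(\Gamma)$ contains the transitive group $G_0$, and $[\Gamma:H_U]=R$. The second family gives $H\le L$. The third gives $U_\omega=1$, so $N^\infty\le\ker U$ and $M$ is solvable. The fourth gives $v_j\in H_U$ for every $j$.

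Assume $M\ne1$. The group $\Gamma$ permutes the orbits of $M$ transitively through $U$, and $L$ is the stabilizer of the orbit of $x_0$. So $M$ has $[\Gamma:L]$ orbits. The last nontrivial derived subgroup of $M$ is abelian, is normalized by $G_0$, and has at least as many orbits. Lemma 7 gives $[\Gamma:L]\le\kappa$. If $\kappa=0$, this is already a contradiction.

Otherwise, the orbits of $M$ have a common size greater than one, so $H_U\ne L$. Choose a maximal subgroup $J$ of $L$ containing $H_U$. It contains $N^\infty$. It does not contain $N$, since $H_UN=L$. Thus $(L,J)$ is admissible and $J$ contains every $v_j$, contradicting lemma 9.

Therefore $M=1$ and $H_U=L\ge H$. Both subgroups have index $R$, so $H_U=H$. Given $x\in X$ and $\gamma\in\Gamma$, transitivity of $G_0$ supplies $g,g'\in\Gamma_0$ with $x=x_0\tau_g=x_0U_g$ and $g\gamma\in Hg'$. Then

$$xU_\gamma=x_0U_{g'}=x_0\tau_{g'}=x\tau_\gamma.$$

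Hence $U=\tau$. □

**The PatchWorld count.** When $\kappa=1$, the only choice in lemma 9 is $L=\Gamma$, and $N_i/N_{i+1}$ needs no refinement. The union bound has the single term $q^{A-m}$, so $m=A+1$ suffices. In $\mathrm{AGL}_1(5)$ the point stabilizer is cyclic. The four families then have sizes at most $10$, $1$, $5$, and $11$. The proof of theorem 1 adds $10$ tests, for a total of at most $37$.

### A.3 CONFIDENCE ABOVE THE BLOCK THRESHOLD

For a stochastic matrix $D$, let $c(y)$ be the sum of column $y$, and let $\pi(y)$ be that column divided by $c(y)$. Define

$$\Phi(D)=\sum_yc(y)\,\|\pi(y)\|_2^2\in[0,R],$$

where a zero column contributes zero. Each term is at most $c(y)$, so $\Phi$ is continuous on the compact set of stochastic matrices.

**Lemma 10 (Small dissipation forces low confidence).** *Let $D_{t+1}=D_tQ_t$ for $0\le t<\ell$, with all matrices stochastic. Suppose that for these $t$ the diagonal entries of $D_t$ are at least $1/R$ and those of $Q_t$ are at least $\eta>0$. Let $\Omega$ be a $G$-orbit of ordered pairs of distinct states, and suppose each $(x,y)\in\Omega$ has $Q_t[x,y]\ge\eta$ for some $t$. Then $\Delta=\Phi(D_0)-\Phi(D_\ell)\ge0$ and*

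$$\min_xD_0[x,x]\le\frac1b+2\ell R^2\sqrt{R\Delta/\eta}. \tag{3}$$

*Proof.* Write $c_t,\pi_t$ for the column data of $D_t$. All column sums are positive, and

$$c_{t+1}(y)=\sum_xc_t(x)Q_t[x,y],\qquad c_{t+1}(y)\pi_{t+1}(y)=\sum_xc_t(x)Q_t[x,y]\,\pi_t(x).$$

Expanding the square gives

$$\Phi(D_t)-\Phi(D_{t+1})=\sum_{x,y}c_t(x)Q_t[x,y]\,\|\pi_t(x)-\pi_{t+1}(y)\|_2^2.$$

So $\Delta\ge0$, and each summand is at most $\Delta$. Put $\varepsilon=\sqrt{R\Delta/\eta}$. Since $c_t(x)\ge1/R$, we have $\|\pi_t(x)-\pi_{t+1}(y)\|_2\le\varepsilon$ whenever $Q_t[x,y]\ge\eta$.

Taking $y=x$ shows that each $\pi_t(x)$ moves by at most $\varepsilon$ per step. For $(x,y)\in\Omega$ and a time $t$ with $Q_t[x,y]\ge\eta$, it follows that

$$\|\pi_0(x)-\pi_0(y)\|_2\le t\varepsilon+\varepsilon+(t+1)\varepsilon\le2\ell\varepsilon.$$

The components of the undirected graph with edge set $\Omega$ form a $G$-invariant partition into classes of size greater than one. Let $B$ be a component. Then $|B|\ge b$, and any two values of $\pi_0$ on $B$ are within $2\ell R\varepsilon$. Choose $x\in B$ minimizing $c_0(x)$. For every $y\in B$, using $c_0(x)\le R$,

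$$D_0[x,y]=c_0(y)\,\pi_0(y)_x\ge c_0(x)\,\pi_0(y)_x\ge D_0[x,x]-2\ell R^2\varepsilon.$$

Some $y\in B$ has $D_0[x,y]\le1/b$, which proves eq. (3). □

*Proof of theorem 5.* Express execution relative to the reference by setting $D(w)[x,y]=P_w[x,y\tau_w]$. The diagonal of this stochastic matrix lists the confidences of the tests $(x,w)$. Appending a letter gives

$$D(wa)=D(w)\,Q(w,a),\qquad Q(w,a)[x,y]=D(a)[x\tau_w,y\tau_w]. \tag{4}$$

Both suites contain every test $(x,a)$. For a passing candidate, every $Q(w,a)$ therefore has diagonal entries at least $\theta>1/R$.

Call a triple $(a,p,q)$ with $p\ne q$ a *leak* if $D(a)[p,q]\ge1/(4R)$. If there are no leaks, every true successor has probability at least $3/4$. It suffices to exclude leaks.

Given a triple and a word built so far, define a *sweep* as follows. Let $\Omega$ be the $G$-orbit of $(p,q)$. For each $(x,y)\in\Omega$ in turn, extend the current word to a word $w$ with $(x\tau_w,y\tau_w)=(p,q)$, and then append $a$. The letters act as permutations generating a transitive group on $\Omega$, so their transition graph on $\Omega$ is strongly connected. Each extension therefore needs fewer than $R^2$ letters, and a sweep has length at most $R^4$. Sweeps depend only on the reference. If the triple is a leak, eq. (4) shows that each $(x,y)\in\Omega$ has $Q[x,y]\ge1/(4R)$ at some step of the sweep.

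**Part (a).** Let $n=\lfloor16R^{15}/\delta^2\rfloor+1$. For each of the fewer than $AR^2$ triples, form a word of $n$ successive sweeps, and test all its nonempty prefixes from every state. Together with the one-letter tests, this gives the stated size and length.

Suppose a passing candidate has a leak, and consider the word for that triple. Lemma 10 applies to each sweep, with $\ell\le R^4$ and $\eta=1/(4R)$. The decreases of $\Phi$ sum to at most $R$, so some sweep has $\Delta\le R/n$. At the start of that sweep, some diagonal entry is at most

$$\frac1b+\frac{4R^{15/2}}{\sqrt n}<\frac1b+\delta.$$

This is impossible, because the prefix at that point is either empty or tested.

**Part (b).** Concatenate one sweep for every triple, and extend the result to a word $u$ with $\tau_u=1$. This is possible because $G$ is finite. Put $\eta=(4R)^{-|u|}$.

For a candidate passing the one-letter tests, $Z=P_u=D(u)$ is a product of $|u|$ matrices from eq. (4). Its diagonal entries are therefore at least $\eta$. If $(a,p,q)$ is a leak, then also $Z[x,y]\ge\eta$ for every $(x,y)$ in the orbit of $(p,q)$. To see this, take the path that stays at $x$, moves to $y$ at the relevant step, and then stays at $y$.

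Write $Z=\eta I+(1-\eta)Z'$ with $Z'$ stochastic. Then $Z^n=\sum_j\beta_n(j)(Z')^j$, where $\beta_n$ is the binomial distribution with parameters $n$ and $1-\eta$. By unimodality of $\beta_n$, every entry of $Z^{n+1}-Z^n$ has modulus at most

$$\sum_j|\beta_{n+1}(j)-\beta_n(j)|=(1-\eta)\sum_j|\beta_n(j-1)-\beta_n(j)|\le2\max_j\beta_n(j).$$

This bound tends to zero and does not depend on the candidate. Since $\Phi$ is uniformly continuous, we can fix $n\ge1$, depending only on $\tau$ and $\delta$, such that every such $Z$ satisfies

$$2R^2\sqrt{R\,|\Phi(Z^n)-\Phi(Z^{n+1})|/\eta}<\delta.$$

Set $z=u^n$. If the candidate also passes every $(x,z)$, then $Z^n$ has diagonal entries at least $1/b+\delta$. A leak would contradict lemma 10 with $\ell=1$, $D_0=Z^n$, and $Q_0=Z$. □
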